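# Near-Optimal Worst-Case Step Complexity for Exact and Approximate Bounded Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allowing the reads of a shared counter to err by a factor of $k$ is meant to make the counter cheaper. Hendler, Khattabi, Milani and Travers asked how much this can save in the worst case. We study the question for deterministic wait-free linearizable counters that $n$ processes implement from read/write registers and increment at most $m\ge n$ times.

We first give an *exact* counter whose reads take $O(\log m)$ steps and whose increments take $O(\log m+\log n\log\log n)$ steps in the worst case. It uses registers of $O(n\log m)$ bits. This improves on the $O(\log n\log m)$ increments of Aspnes, Attiya and Censor-Hillel, and it is optimal for $n^{\log\log n}\le m\le 2^n$.

We then show that, for $2\le k\le n^{1/3}$, the worst-case step complexity of the $k$-multiplicative-accurate counter is $\Theta(\min\{n,\log n+\log\log m\})$. The upper bound uses non-explicit expanders. Hence, when $m$ is polynomial in $n$ and register size is unrestricted, these relaxations save at most a factor of $O(\log\log n)$.

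## I. Introduction

To know what is gained by relaxing a shared object, one needs the complexity of both the relaxed object and the exact one. For counters built from read/write registers, both have been known only up to a logarithmic factor. This paper closes one gap and narrows the other to $O(\log\log n)$.

A counter has two operations, *CounterIncrement* and *CounterRead*. It is *$k$-multiplicative-accurate* if a read that follows $v$ increments returns a value between $v/k$ and $kv$. The case $k=1$ is the exact counter. A counter is *$m$-bounded* if it is required to work only in executions with at most $m$ increments. The number of reads is not limited.

### A. Related Work

Without a bound on the number of increments, counters need $\Omega(n)$ steps in the worst case [4]. This is matched by the folklore counter in which every process writes its own count and a reader adds up the $n$ counts.

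Aspnes, Attiya and Censor-Hillel [2] built an $m$-bounded exact counter from a binary tree of max registers. Its reads take $O(\log m)$ steps and its increments take $O(\log n\log m)$. The known lower bound is $\Omega(\min\{n,\log m\})$ [2], [3], and Hendler and Khait [6] gave tradeoffs between the two operations. For polynomial $m$, the gap is between $\log n$ and $\log^2 n$. Baig et al. [5] obtained $O(\log^2 n)$ amortized steps in executions of any length.

Hendler, Khattabi, Milani and Travers [1] determined the worst-case complexity of approximate bounded max registers. For approximate counters they proved lower bounds of $\Omega(\log(n/k^2))$ and $\Omega(\min\{n,\log\log_k m\})$, and left open how far the worst-case complexity can be improved. Johnen, Khattabi, Milani and Welch [7] later obtained, for constant integer $k\ge2$, reads in $O(\log\log m)$ steps and increments in $O(\log^2 n+\log\log m)$ steps. To our knowledge, [2] and [7] give the best published worst-case bounds.

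We use several known ideas. In Section III, these are attaching views to the values of a max register [8], round-robin helping [9], readers that write back what they saw [10], and announcing increments in growing batches [1]. The recursion there resembles that of van Emde Boas [11]. Section IV counts by renaming, as Alistarh et al. [12] did using test-and-set and sorting networks. Competing for names along the edges of an expander is due to Chlebus and Kowalski [13]. Their algorithms take polylogarithmic time, so we prove the logarithmic version that we need.

### B. Our Contribution

All our algorithms are deterministic, wait-free and linearizable, and use only reads and writes. All step bounds are worst-case, and we assume $m\ge n$.

*Exact counter.* Our main result (Theorem III.7) is an exact $m$-bounded counter with $O(\log m)$-step reads and
$$O(\log m+\log n\log\log n)$$
steps per increment. For polynomial $m$, this replaces $\log^2n$ by $\log n\log\log n$. The construction is explicit. Unlike the counter of [2], it stores vectors of $n$ counts in single registers, as snapshot algorithms do. The lower bounds above hold for registers of any size.

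With the same registers and any real $k>1$, the construction gives a $k$-multiplicative-accurate counter with $O(\log\log_k m+\log n\log\log n)$ steps per operation (Theorem III.6).

*$k$-multiplicative-accurate counter.* For $k\ge2$, a different algorithm removes the $\log\log n$ factor. Its increments take $O(\log n+\log\log m)$ steps, its reads take $O(\log\log m)$ steps, and its registers have $O(\log n)$ bits (Theorem IV.5). It has large constants and relies on fixed graphs obtained by the probabilistic method. Together with the lower bounds of [1], it answers the question of that paper for $2\le k\le n^{1/3}$ (Theorem V.1).

## II. Model and Preliminaries

There are $n\ge2$ asynchronous processes, numbered from $0$, any of which may crash. A *step* reads or writes one atomic multi-writer register. Local computation is free. An implementation is *wait-free* if every operation ends after finitely many steps of its process. It is *linearizable* [15] if all completed operations, and some pending ones, can be assigned points within their intervals so that the resulting sequence obeys the specification. We treat linearizable subobjects as atomic.

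We write $[a]=\{0,\dots,a-1\}$. Logarithms are in base 2 unless indicated, and inside asymptotic notation they are taken to be at least 1. We use two known objects.

- **Max register** [2]. For every $L$ there is a wait-free linearizable max register with values in $[L]$ and initial value $0$. A *Read* returns the largest value written. Each operation takes $O(\log L)$ steps, and the object uses $O(L)$ one-bit registers.
- **Splitter** [14]. Callers with distinct identifiers access it at most once each, in $O(1)$ steps. At most one caller *wins*. A caller wins if no other caller accesses the splitter before it finishes. The splitter stores one identifier and one bit.

A *stamped register* of range $L$ consists of a max register and an array $\mathit{cell}[0..L-1]$ of sets, initially empty. Its *value* is the value of the max register.

- $\mathit{Put}(t,X)$ writes $X$ to $\mathit{cell}[t]$ and then writes $t$ to the max register.
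- $\mathit{Get}()$ reads $t$ from the max register, reads $\mathit{cell}[t]$, and returns both.

Both operations take $O(\log L)$ steps. The following is immediate from the code.

**Observation II.1.** *A Get returns either $(0,\emptyset)$ or the arguments of some Put. The stamp it returns is the value of the stamped register at some point during the Get. If $\mathit{Put}(t,\cdot)$ completes before the Get begins, then the Get returns the arguments $(t',X')$ of a Put with $t'\ge t$.*

Different processes may put different sets with the same stamp, and we make no assumption about which of them is returned.

## III. A Bounded Exact Counter

The counter of [2] pays for a max register of large range at each of $\log n$ tree levels. We use large ranges only a few times.

Suppose that $M$ sources of information must be combined. Every update takes a ticket from a logical clock and advances the clock past it. In doing so, it copies one source, chosen round-robin, into a summary attached to the clock. The summary therefore covers every update that is more than $M$ ticks old. A more recent update is described by its source and by a time within a window of length $M$, however long the execution has been. We keep these recent updates in a smaller object and build that object recursively.

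The smaller object is a *board*. A board of order $b\ge1$ supports $\mathit{Post}(i,t,X)$ and $\mathit{Gather}()$, where $i\in[2^b]$ is a *slot*, $t\in[2^b]$ is a *stamp* and $X$ is a set. Any process may post any arguments, any number of times. *Gather* returns a set, subject to two conditions.

- **(B1)** Every element of the result belongs to the set of some *Post* invoked before the *Gather* returns.
- **(B2)** If $\mathit{Post}(i,t,\cdot)$ completes before the *Gather* begins, then the result contains $X'$ for some $\mathit{Post}(i,t',X')$ with $t'\ge t$.

The object that combines sources is a *relay*. A relay of order $b$ has $M=2^b$ *sources* $\mathit{Src}[0],\dots,\mathit{Src}[M-1]$ and a set of $Q\ge2$ *keys*. A source is a procedure that any process may call and that returns a set. The relay supports $\mathit{Refresh}(g,\kappa)$, for a source index $g$ and a key $\kappa$, and $\mathit{Lookup}()$, which returns a set.

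- **(R1)** Every element of the result was returned by some source call before the *Lookup* returns.
- **(R2)** If $\mathit{Refresh}(g,\kappa)$ completes before the *Lookup* begins, then the result contains the result of a call to $\mathit{Src}[g]$ that began after the *first* invocation of a *Refresh* with key $\kappa$ on this relay.

### A. The Refresh and Lookup operations

Algorithm 1 builds a relay from boards of the same order. There is one board for each block of $M$ consecutive clock values.

```
Algorithm 1: relay of order b with Q keys, M = 2^b.

Shared: clock             stamped register of range Q+1
        ticket[κ]         one register per key, initially ⊥
        board[0..⌊Q/M⌋]   boards of order b

Refresh(g, κ):
 1  (τ,Y) ← clock.Get()
 2  z ← ticket[κ]
 3  if z = ⊥ then ticket[κ] ← (τ,Y) else (τ,Y) ← z
 4  clock.Put(τ+1, Y ∪ Src[τ mod M]())
 5  X ← Src[g]()
 6  board[⌊τ/M⌋].Post(g, τ mod M, X)

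Lookup():
 7  (σ,Y) ← clock.Get()
 8  q ← ⌊σ/M⌋
 9  if q > 0 then Y ← Y ∪ board[q−1].Gather()
10  return Y ∪ board[q].Gather()
```

The *ticket* of a *Refresh* is its value of $\tau$ after line 3. Deep in the recursion, a small relay may be used by very many callers. Lines 2–3 ensure that all callers with the same key advance the clock at most once between them. For this it matters that line 1 precedes line 2.

### B. The Post and Gather operations

A board of order $b$ has a stamped register $A[i]$ of range $2^b$ for each slot $i$. If $b\le2$, then $\mathit{Post}(i,t,X)$ is $A[i].\mathit{Put}(t,X)$, and *Gather* applies *Get* to every $A[i]$ and returns the union of the sets.

If $b\ge3$, let $u=\lfloor b/3\rfloor$ and $w=b-u$. Algorithm 2 divides the slots into $2^u$ groups of size $2^w$. The split is uneven because a *Lookup* gathers from two boards, and we want the cost of *Gather* to remain linear in $b$.

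```
Algorithm 2: board of order b ≥ 3.
The keys of each relay are the 4^b pairs (i,t).

Shared: A[i], i ∈ [2^b]      stamped registers of range 2^b
        lower[g], g ∈ [2^u]  relays of order w; source j returns
                             the set obtained by A[g·2^w + j].Get()
        upper                relay of order u; source g is
                             lower[g].Lookup()

Post(i, t, X):
11  g ← ⌊i/2^w⌋
12  A[i].Put(t, X)
13  lower[g].Refresh(i mod 2^w, (i,t))
14  upper.Refresh(g, (i,t))

Gather():
15  return upper.Lookup()
```

### C. The counter operations

We describe the counter for an arbitrary real $k\ge1$. Let $\lambda=m$ if $k=1$, and let $\lambda=\min\{m,1+\lfloor\log_k m\rfloor\}$ otherwise. The pair $(p,j)$ denotes the $j$-th increment of process $p$.

```
Algorithm 3: k-multiplicative-accurate m-bounded counter, process p.

Shared: own[p], p ∈ [n]  registers, initially ∅
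        top              relay of order ⌈log n⌉ with n²λ keys;
                         source p reads own[p], unused sources return ∅
Local:  c, last, sn, initially 0;  mine, initially ∅

Publish(X):
16  if X ⊄ mine then
17      mine ← mine ∪ X;  sn ← sn+1
18      own[p] ← mine
19      top.Refresh(p, (p,sn))

CounterIncrement():
20  c ← c+1
21  if c > k·last then last ← c;  Publish({(p,1),…,(p,c)})

CounterRead():
22  X ← top.Lookup()
23  Publish(X)
24  return |X|
```

Line 16 tests whether $X$ has an element outside *mine*. Both actions in line 21 are conditional on its test, and when they occur we say that $p$ *announces* $c$. Each process announces at most $\lambda$ counts.

Every set in the algorithm is a union of announced prefixes. It is therefore represented by $n$ counts, in $O(n\log m)$ bits. For the same reason, each process enlarges *mine* at most $n\lambda$ times, so $n^2\lambda$ keys suffice regardless of the number of reads.

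### D. Proof

#### 1) Wait-freedom and technical lemmas

The algorithms have no unbounded loops, and the recursion is well founded because $1\le u\le w<b$. All operations are therefore wait-free. We first check that the clock stays within its range.

**Lemma III.1.** *Every stamp used in line 4 is at most $Q$.*

*Proof.* Consider the algorithm with a clock of unbounded range. Fix a key $\kappa$ that is used in line 4, and let $c_\kappa$ be the value of the clock when $\mathit{ticket}[\kappa]$ is first written.

Every ticket used with $\kappa$ was obtained in line 1 by a call that afterwards read $\bot$ in line 2. It was thus obtained before that first write, and is at most $c_\kappa$. On the other hand, every execution of line 4 with key $\kappa$ follows that first write, so it finds the clock at $c_\kappa$ or above.

Hence calls with key $\kappa$ can change the value of the clock only from $c_\kappa$ to $c_\kappa+1$. Each key contributes at most one unit. All increases before the first write to $\mathit{ticket}[\kappa]$ are due to other keys, so $c_\kappa\le Q-1$. ∎

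**Lemma III.2.** *If its boards satisfy (B1) and (B2), then Algorithm 1 satisfies (R1) and (R2).*

*Proof.* Every set placed in the clock, a ticket register or a board is a union of results of source calls. With (B1), this gives (R1).

Call a pair $(\sigma,Y)$ *valid* if, for every integer $0\le a<\sigma$, the set $Y$ contains the result of a call to $\mathit{Src}[a\bmod M]$ that began when the clock was at least $a$. The pair $(0,\emptyset)$ is valid. If $(\tau,Y)$ is valid after line 3, then the clock is already at least $\tau$, so the pair put in line 4 is valid. By induction on the execution, all pairs obtained in lines 1, 3 and 7 are valid.

Now let a $\mathit{Refresh}(g,\kappa)$ with ticket $\tau$ complete before a *Lookup* begins. The value $\tau$ was read from the clock during some *Refresh* with key $\kappa$. So the clock equaled $\tau$ at some time after the first invocation with that key. Since the clock never decreases, it suffices to show that the *Lookup* result contains the result of a call to $\mathit{Src}[g]$ that began when the clock was at least $\tau+1$.

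Let the *Lookup* obtain $(\sigma,Y)$ in line 7. By line 4, $\sigma\ge\tau+1$. There are two cases.

- Suppose $\sigma>\tau+M$. Choose $a\in\{\tau+1,\dots,\tau+M\}$ with $a\equiv g\pmod M$. Then $a<\sigma$, and the validity of $(\sigma,Y)$ provides the required call.
- Suppose $\sigma-M\le\tau<\sigma$. Then $\lfloor\tau/M\rfloor\in\{q-1,q\}$, so the *Lookup* gathers from the board to which the *Refresh* posted. By (B2), its result contains a set $X'$ posted to slot $g$ of that board with a stamp of at least $\tau\bmod M$. The call that posted $X'$ therefore had a ticket $\tau'\ge\tau$. It obtained $X'$ from $\mathit{Src}[g]$ in line 5, after completing $\mathit{Put}(\tau'+1,\cdot)$. This is the required call. ∎

**Lemma III.3.** *For every $b\ge1$, the board of order $b$ satisfies (B1) and (B2).*

*Proof.* For $b\le2$ this follows from Observation II.1. Let $b\ge3$. By induction and Lemma III.2, all relays in Algorithm 2 satisfy (R1) and (R2). Two applications of (R1), followed by Observation II.1, give (B1).

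For (B2), let $\mathit{Post}(i,t,\cdot)$ complete before a *Gather* begins, and let $g=\lfloor i/2^w\rfloor$. By (R2) for *upper*, the result of the *Gather* contains the result of a call $\ell$ to $\mathit{lower}[g].\mathit{Lookup}$ that began after the first invocation of line 14 with key $(i,t)$. The process making that invocation had already completed line 13 with the same key.

We can therefore apply (R2) for $\mathit{lower}[g]$ to $\ell$. The result of $\ell$ contains the set returned by an $A[i].\mathit{Get}$ that began after the first invocation of line 13 with key $(i,t)$. The process making that invocation had already completed $A[i].\mathit{Put}(t,\cdot)$. By Observation II.1, the set returned was posted to slot $i$ with a stamp $t'\ge t$. ∎

#### 2) Linearizability

**Lemma III.4.** *Algorithm 3 is a linearizable $k$-multiplicative-accurate counter.*

*Proof.* Each key of *top* is used at most once, and $\mathit{own}[p]$ only grows. Hence (R2) gives the following property:

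(∗) If $\mathit{Publish}(X)$ completes before a $\mathit{top.Lookup}$ begins, then the result contains $X$.

This also holds when the test in line 16 fails, since $X$ is then empty or covered by an earlier completed *Refresh* of the same process.

For each increment, consider its own response and the responses of all reads whose set $X$ contains it. Linearize the increment just before the earliest of these events, and omit it if there is none. Increments assigned to the same event receive distinct points, in order of invocation. By (R1), sets contain only increments that have been invoked, so each point lies within the interval of its increment. Let $v(T)$ be the number of increments linearized before time $T$.

Omit pending reads. Consider a read with set $X$, invoked at $T_1$ and responding at $T_2$. By construction, $|X|\le v(T_2)$.

We claim that $|X|\ge v(T_1)/k$. Let $(p,j)$ be the increment of $p$ with largest index that is linearized before $T_1$, if one exists. One of two things happened before $T_1$.

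- A read whose set contains $(p,j)$ responded. By line 23 and (∗), $X$ contains the first $j$ increments of $p$.
- The increment $(p,j)$ responded. At that time, $p$ had completely published a prefix of length $\mathit{last}\ge j/k$. By (∗), $X$ contains this prefix.

Summing over $p$ proves the claim.

If $|X|\le v(T_1)$, linearize the read at $T_1$, where $|X|$ is a permitted response. Otherwise $v(T_1)<|X|\le v(T_2)$. Since $v$ grows in unit steps, $v(T)=|X|$ at some point $T$ in the interval of the read, and we linearize it there. ∎

#### 3) Complexity analysis

Let $P(b)$ and $G(b)$ be the worst-case step counts of *Post* and *Gather* on a board of order $b$. In a relay of order $b$ whose sources take at most $R$ steps,
$$\text{Lookup takes at most }2G(b)+O(\log Q)\text{ steps},\tag{1}$$
$$\text{Refresh takes at most }P(b)+2R+O(\log Q)\text{ steps}.\tag{2}$$

**Lemma III.5.** *We have $G(b)=O(b)$ and $P(b)=O(b\log b)$. A board of order $b$ uses $2^{O(b)}$ registers.*

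*Proof.* The relays in Algorithm 2 have $Q=4^b$. By (1),
$$G(b)\le2G(\lfloor b/3\rfloor)+cb\qquad(b\ge3)$$
for a constant $c$, which we choose to be at least $G(1)$ and $G(2)$. Induction gives $G(b)\le3cb$.

The sources of the lower relays take $O(b)$ steps. By (1) and the bound on $G$, so do the sources of *upper*. Applying (2) to lines 13 and 14 gives
$$P(b)\le P(u)+P(w)+O(b).$$
Here $u+w=b$ and $u\le w\le4b/5$. The recursion tree has depth $O(\log b)$, and the orders at each depth sum to at most $b$. Hence $P(b)=O(b\log b)$.

Finally, a board of order $b$ consists of $2^{O(b)}$ registers and $2^{O(b)}$ boards of order at most $4b/5$. The exponents form a geometric series, so the total number of registers is $2^{O(b)}$. ∎

Each operation of Algorithm 3 performs at most one *Lookup*, one write and one *Refresh*, with $b=\lceil\log n\rceil$, $R=1$ and $Q=n^2\lambda$. Lemmas III.4 and III.5 therefore give the following.

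**Theorem III.6.** *For every real $k\ge1$ and every $m\ge n$, Algorithm 3 is a deterministic wait-free linearizable $m$-bounded $k$-multiplicative-accurate counter. Each operation takes $O(\log\lambda+\log n\log\log n)$ steps. It uses $(n\lambda)^{O(1)}$ read/write registers of $O(n\log m)$ bits.*

For the exact counter, the work of reading can be moved into the increments.

**Theorem III.7.** *For every $m\ge n$, there is a deterministic wait-free linearizable exact $m$-bounded counter in which CounterRead takes $O(\log m)$ steps and CounterIncrement takes $O(\log m+\log n\log\log n)$ steps. It uses $m^{O(1)}$ read/write registers of $O(n\log m)$ bits.*

*Proof.* Use Algorithm 3 with $k=1$ as an inner counter, together with a max register *out* of range $m+1$. An increment increments the inner counter, reads it, and writes the result to *out*. A read returns the value of *out*. The complexity bounds follow from Theorem III.6.

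Number the increments according to a linearization of the inner counter. Linearize the $j$-th increment when *out* first becomes at least $j$, breaking ties by number, and omit it if this never happens. By that time some inner read has returned at least $j$, so the increment has been invoked. Its own inner read returns at least $j$, so the point is no later than its response.

The number of linearized increments now always equals the value of *out*. We linearize each read at its access to *out*. ∎

## IV. An Optimal Bounded $k$-multiplicative-Accurate Counter

It suffices to construct a counter for $k=2$, since it also meets the specification for every larger $k$. The algorithm has three layers.

1. *Rename* gives its callers distinct positive names, each at most a constant times the number of callers. The largest name thus estimates that number within a large constant factor.
2. *Estimate* uses sampling to reduce this factor to $9/4$.
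3. The counter uses one estimator for each binary scale, and each increment accesses at most two estimators.

In the first two layers, the calls to an object carry distinct identifiers from a known set $[N]$. Throughout, $C=2^{20}$, $D=8C$ and $\delta=1/40$.

### A. The Rename operation

Let $J=\lceil\log N\rceil$. A call moves through *states* $(j,r)$, where $j\le J$ is its *scale* and $r\ge0$. At scale $j$ it holds a *label* in $[2^{j+2}]$. It starts in state $(J,0)$ with its identifier as its label.

A state is *active* if $2^{j-2r}\ge C$. An active state has its own $2^{j-r}$ splitters. There are fewer than $2^{j+1}$ splitters at scale $j$ in total, and we give them distinct numbers in $[2^{j+1}]$.

For each active state, a fixed graph assigns to each label at most 48 of the state's splitters, called its *neighbors*. A neighbor of $x\in A$ is *private in $A$* if it is not a neighbor of any other member of $A$. We require:

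- **(E)** In every set $A$ of at most $2^{j-2r}/C$ labels, at most $|A|/8$ members have no private neighbor.

A call in an active state tries the neighbors of its label in turn, until it wins one or has lost them all.

- If it wins, it takes the number of that splitter as its new label and moves to $(j-1,\max\{r-1,0\})$.
- If it loses them all, it keeps its label and moves to $(j,r+1)$.

A call that reaches an inactive state $(j,r)$ with label $x$ returns the name $2^{j+2}+x$.

A win lowers $r$ by only one. Calls that have lost often therefore keep competing with other such calls, and we will show that these are few.

### B. The Estimate operation

An estimator has a main renaming object for $[N]$. For each power of two $\theta$ with $1\le\theta\le DN/\delta$, it also has $W=2D\theta$ one-bit flags, initially $0$, and a separate renaming object for $[W]$.

Each $x\in[W]$ has a fixed list of $d$ *sample* positions in $[W]$, where $d$ is an absolute constant. For $A\subseteq[W]$, let $\mathrm{est}_x(A)$ be $W/d$ times the number of entries of this list that lie in $A$. We require:

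- **(S)** For every $A\subseteq[W]$, at most $\delta\theta/D$ indices $x$ have $\big|\mathrm{est}_x(A)-|A|\big|>\delta\theta$.

We call these indices *exceptional* for $A$.

```
Algorithm 4: Estimate(id).

25  x ← main.Rename(id);  y ← ⌈x/D⌉
26  for each power of two θ ≥ 1 with δθ < x ≤ Dθ do
27      flag_θ[x] ← 1
28      read the d sample positions of x in flag_θ
29      if (W/d)·(number of ones read) ≥ (1+δ)θ then
30          if Rename_θ(x) > δθ then y ← max(y, θ)
31  return y
```

### C. The counter operations

Let $H=56n$. The counter has estimators $E_*,E_0,\dots,E_{\lfloor\log m\rfloor}$, each for the $nH$ identifiers $(p,h)$ with $1\le h\le H$.

To *report* an integer $z>0$, a process keeps the four leading binary digits of $z$, sets the others to zero, and writes the result to a max register *out*. The value written lies between $8z/9$ and $z$. Reporting $z\le0$ does nothing. Only $O(\log m)$ rounded values are at most $m$, and *out* stores their ranks. Its operations therefore take $O(\log\log m)$ steps.

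```
Algorithm 5: 2-multiplicative-accurate m-bounded counter, process p.
Local: c, initially 0.

CounterIncrement():
32  c ← c+1;  let s ≥ 0 and h ≥ 1 satisfy c = 2^s·(2h−1)
33  if c ≤ H then report E_*.Estimate((p,c))
34  if h ≤ H then report 2^(s+1)·(E_s.Estimate((p,h)) − n)

CounterRead():
35  return 2·out.Read()
```

### D. Proof

#### 1) Technical lemmas

**Lemma IV.1.** *Graphs satisfying (E) and sample lists satisfying (S) exist.*

*Proof.* For (E), let every label choose 48 splitters independently and uniformly. Fix a set $A$ of size $1\le s\le2^{j-2r}/C$, and put $z=2^{j-r}/s$, so that $z\ge C2^r$.

Expose the $48s$ choices of $A$ one at a time. Each repeats an earlier choice with conditional probability at most $48/z$. The probability of at least $3s$ repeats is therefore at most
$$\binom{48s}{3s}(48/z)^{3s}\le(768e/z)^{3s}.$$
The number of sets of size $s$ is at most $(e2^{j+2}/s)^s=(4e2^rz)^s\le(4ez^2/C)^s$. The product of these two bounds is at most
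$$\big(4e(768e)^3/C^2\big)^s<10^{-s}.$$
Summing over $s$ shows that, for some graph, every such $A$ has fewer than $3s$ repeats. At most $6s$ of the choices of $A$ then share a splitter with another of its choices. A member without a private neighbor accounts for 48 of them, which gives (E).

For (S), choose all sample positions independently and uniformly. Put $\eta=\delta/(2D^2)$, so that $\eta W=\delta\theta/D\le\delta\theta$. By Hoeffding's inequality, for a fixed $A$ each index is exceptional with probability at most $\pi=2e^{-2\eta^2d}$, independently of the others. The probability that some $A$ has more than $\eta W$ exceptional indices is at most $4^W\pi^{\eta W}$. This is less than $1$ for a sufficiently large constant $d$. ∎

**Lemma IV.2.** *Rename takes $O(\log N)$ steps and returns distinct positive names. If a call returns when $S$ calls have been invoked, its name is at most $DS$.*

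*Proof.* Each splitter has at most one winner, so the calls that reach a given scale have distinct labels there. Names returned at scale $j$ lie in $[2^{j+2},2^{j+3})$. All names are therefore distinct.

A call wins at most $J$ times, and its $r$ never exceeds $J/2+1$. Each lost state raises $r$ by one, and each win lowers it by at most one. So a call loses at most $3J/2+1$ states. Each state costs $O(1)$ steps, which proves the step bound.

Fix a prefix of the execution in which $S$ calls are invoked. Let $a(j,r)$ be the number of calls that enter $(j,r)$ in this prefix. We claim that
$$a(j,r)\le S4^{-r}\qquad\text{whenever }2^j\ge CS.\tag{3}$$
We use induction on decreasing $j$ and, for fixed $j$, on increasing $r$. The case $r=0$ is immediate. For $r\ge1$, there are two ways to enter $(j,r)$.

- A call may win in $(j+1,r+1)$. At most $S4^{-r-1}$ calls do so, and none if $j=J$.
- A call may lose in an active state $(j,r-1)$. The labels entering that state form a set $A$ with $|A|\le S4^{1-r}\le2^{j-2(r-1)}/C$. A call with a neighbor that is private in $A$ cannot lose the state in this prefix. By (E), at most $S4^{1-r}/8$ calls lose it.

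The total is at most $\frac34S4^{-r}$, proving (3).

Suppose that the prefix ends with a call returning from an inactive state $(j,r)$. If $2^j\ge CS$, then (3) gives $a(j,r)\le2^{j-2r}/C<1$, a contradiction. So its name is less than $2^{j+3}<8CS=DS$. ∎

**Lemma IV.3.** *Estimate takes $O(\log N)$ steps and has the following properties.*

*(a) If a call returns when $S$ calls have been invoked, it returns at most $S$.*

*(b) Among any $t\ge1$ completed calls, one returns at least $4t/9$.*

*Proof.* The loop handles at most $1+\log(D/\delta)$ thresholds, and each has $W=O(N)$. The step bound follows from Lemma IV.2.

(a) By Lemma IV.2, $\lceil x/D\rceil\le S$. Consider a threshold $\theta>S$, and let $A$ be the set of its flags that are set when the call returns. Then $|A|\le S<\theta$. Any call that has passed line 29 for $\theta$ by this time has a name $x'$ with
$$\mathrm{est}_{x'}(A)\ge(1+\delta)\theta>|A|+\delta\theta.$$
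By (S), there are at most $\delta\theta/D$ such calls. By Lemma IV.2, their names in line 30 are at most $\delta\theta$. So $y$ is not raised to $\theta$.

(b) Every call returns at least $1$, so assume $t\ge2$. Let $\theta$ be the largest power of two that is at most $8t/9$. Then $\theta>4t/9$ and $t\ge(1+5\delta)\theta$.

If one of the $t$ calls has $x>D\theta$, it returns at least $\theta$. Otherwise, since at most $\delta\theta$ of them have $x\le\delta\theta$, at least $(1+4\delta)\theta$ of them handle $\theta$. Order these calls by their writes in line 27 for $\theta$. Let $A$ consist of the flags of the first $a=\lceil(1+2\delta)\theta\rceil$ of them.

More than $2\delta\theta$ of the calls have position $a$ or later. Each of these samples after all flags in $A$ have been set, so it passes line 29 unless its name is exceptional for $A$. Hence more than $\delta\theta$ of them reach line 30. They receive distinct positive names there, so one receives a name above $\delta\theta$ and returns at least $\theta$. ∎

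**Lemma IV.4.** *Suppose that at some time in an execution of Algorithm 5, $S$ increments have been invoked, $F$ have completed, and out holds $y$. Then $F/3\le y\le S$.*

*Proof.* Call the number $s$ in line 32 the *class* of the increment. Among the first $c$ increments of a process, exactly $\lfloor c/2^{s+1}+1/2\rfloor$ have class $s$. So at most $S/2^{s+1}+n/2$ invoked increments have class $s$, and at least $F/2^{s+1}-n/2$ completed ones do. By Lemma IV.3(a), every report so far is at most $S$. This proves $y\le S$, and also shows that the range of *out* suffices.

For the lower bound, the case $F=0$ is trivial. If $1\le F\le H$, every completed increment has called $E_*$. By Lemma IV.3(b), one of them has reported at least $4F/9\ge2F/5$.

If $F>H$, choose $s\ge0$ so that $q=F/2^{s+1}$ satisfies $H/2<q\le H$. Every completed increment of class $s$ has $h\le\lfloor q+1/2\rfloor\le H$, and so has called $E_s$. By Lemma IV.3(b), one of them has reported at least
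$$2^{s+1}\Big(\tfrac49\big(q-\tfrac n2\big)-n\Big)=2^{s+1}\,\frac{4q-11n}{9}\ \ge\ 2^{s+1}\,\frac{2q}{5}=\frac{2F}{5},$$
where the inequality uses $q>28n$.

In both cases, rounding leaves $y\ge\frac89\cdot\frac25F\ge F/3$. ∎

#### 2) Linearizability and complexity

**Theorem IV.5.** *For every $k\ge2$ and $m\ge n$, there is a deterministic wait-free linearizable $m$-bounded $k$-multiplicative-accurate counter in which CounterIncrement takes $O(\log n+\log\log m)$ steps and CounterRead takes $O(\log\log m)$ steps. It uses read/write registers of $O(\log n)$ bits.*

*Proof.* Use Algorithm 5 with fixed graphs and lists from Lemma IV.1. An increment makes at most two estimator calls, with $N=56n^2$, and at most two writes to *out*. A read accesses only *out*. Every register holds a bit or a splitter identifier. This gives wait-freedom and the stated bounds.

Number the increments in order of invocation. Linearize the $j$-th at its response or at the first time that *out* is at least $j$, whichever is earlier. Break ties by number, and omit the increment if neither event occurs. Since $y\le S$ at all times, the point follows the invocation.

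Linearize each completed read at its access to *out*. Suppose it obtains $y$, and that $F$ increments have completed at that time. By Lemma IV.4, the number $v$ of increments linearized before it satisfies
$$y\le v\le y+F\le4y.$$
Its response $2y$ therefore lies between $v/2$ and $2v$. ∎

## V. The Worst-Case Step Complexity of Bounded Counters

Let $T_k(n,m)$ be the least worst-case number of steps per operation over all deterministic wait-free linearizable $m$-bounded $k$-multiplicative-accurate counters built from read/write registers of any size. We use three published lower bounds.

- $T_1(n,m)=\Omega(\min\{n,\log m\})$, by [2], [3].
- For $k\ge2$, $T_k(n,m)=\Omega(\min\{n,\log\log_k m\})$, by [1, Section V].
- For $2\le k\le\sqrt n/2$, every implementation has an execution with $\Omega(n\log(n/k^2))$ steps in which each process performs one increment and one read [1, Section III-D]. Thus $T_k(n,m)=\Omega(\log(n/k^2))$ for $m\ge n$.

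**Theorem V.1.** *Let $m\ge n$.*

*(a) For $2\le k\le n^{1/3}$,*
$$T_k(n,m)=\Theta(\min\{n,\ \log n+\log\log m\}).$$

*(b) $T_1(n,m)$ is $\Omega(\min\{n,\log m\})$ and $O(\min\{n,\ \log m+\log n\log\log n\})$. In particular, for $m\ge n^{\log\log n}$,*
$$T_1(n,m)=\Theta(\min\{n,\log m\}).$$

*Proof.* The upper bounds follow from Theorems IV.5 and III.7, using the folklore $O(n)$-step exact counter whenever it is faster. The lower bound in (b) is the first bound above.

For (a), the third bound gives $\Omega(\log n)$, because $n/k^2\ge n^{1/3}$. Moreover, $\log\log m\le\log\log_k m+\log\log n$, so
$$\min\{n,\log n+\log\log m\}\le2\log n+\min\{n,\log\log_k m\}.$$
The second and third bounds together now give the claim. ∎

## VI. Discussion

Theorem V.1 shows how the benefit of approximation depends on the length of the execution. Let $2\le k\le n^{1/3}$. When $m$ is polynomial in $n$, approximation improves the cost of the slowest operation by a factor of at most $O(\log\log n)$. When $m\ge n^{\log\log n}$, the improvement is determined up to a constant factor. For example, it is $\Theta(n/\log n)$ at $m=2^n$.

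We have not settled whether exact increments can take $O(\log n)$ steps in the worst case, with equally fast reads, when $m$ is polynomial. The same question remains for constant $1<k<2$. Our exact counter also relies on large registers, both for its summaries and for the write-back that makes it linearizable. We do not know whether its step bounds can be achieved with registers of $O(\log m)$ bits.
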